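# Optimal High-Probability Rates in Continual Linear Regression Require Increasing Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider continual linear regression on jointly realizable tasks that arrive in random order. Levinstein et al. showed that increasing regularization brings the expected loss after $k$ tasks down to the optimal order $1/k$. The unregularized scheme has since been shown to match this order. We strengthen the guarantee from the mean to every moment, and show that regularization is then indispensable.

For each $p\ge1$, an increasing schedule bounds the $L^p$ norm of the normalized final loss by $20p/(k+1)$. At $p=1$ this is the earlier bound, constant included. At $p=\ln(1/\delta)$ it gives the optimal rate $O(\log(1/\delta)/k)$ with probability $1-\delta$. In contrast, at $\delta=1/k$ every fixed strength has worst-case loss $\Omega(k^{-2/3})$, and the unregularized scheme has loss $\Omega(1)$.

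We also determine what one schedule can achieve at all confidence levels together. Loss $O(\varphi(j)/k)$ with failure probability $e^{-j}$ is attainable for all $j$ if and only if $\sum_j1/\varphi(j)<\infty$. Our upper bounds extend to the loss on seen tasks and to orderings without replacement.

## 1 Introduction

A continual learner goes through its task sequence once and is left with a single model. A bound on the expected loss says little about how often that model is poor. This matters in continual learning, where one unusual task near the end can undo much of what was learned.

Under random orderings, the expected loss is now well understood. Levinstein et al. [1] proved an $O(1/k)$ rate for explicit and implicit regularization of increasing strength, and asked whether regularization is needed for it. The rate of the unregularized scheme then improved from $k^{-1/4}$ [3] to $k^{-1/2}$ [4] and $k^{-3/4}$ [5], until Dereziński and Dong [6] reached $1/k$ (see also [7]). In expectation, therefore, regularization is not needed.

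Much less is known about tails. Markov's inequality turns the results above into a bound of $O(1/(k\delta))$ with probability $1-\delta$. Galli, Parletta and Paudice [8] obtained $O(\log(1/\delta)/k)$ for the *averaged* iterate of stochastic gradient descent (SGD) under interpolation, and left the last iterate for future work. We obtain this rate for the last iterate, which is the model that the continual schemes return.

**Summary of contributions.**

- We extend the main theorem of [1] to all moments, with optimal dependence on both $k$ and the moment order (Theorem 4).
- We prove that fixed regularization is polynomially worse at high confidence, however it is tuned (Theorem 3).
- We characterize, up to universal constants, the tail bounds that a single schedule can satisfy (Theorem 6). The schedule of [1] turns out to have suboptimal tails (Proposition 8).
- We carry the upper bounds over to the seen-task loss and to sampling without replacement (Theorem 9).

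**Table 1: Worst-case loss at confidence $1-\delta$, with replacement.** Here $\delta\le1/16$, $\ell=\ln(1/\delta)$, and $\alpha>0$ is any constant. Scale factors are omitted, and entries are capped at $1$.

| Regularization | General $\delta$ | $\delta=1/k$ | Reference |
|---|---|---|---|
| None or increasing, via Markov | $O(1/(k\delta))$ | $O(1)$ | [1, 6, 7] |
| None | $\Omega(1/(k\delta))$ | $\Omega(1)$ | Theorem 3 |
| Any fixed strength | $\Omega(\min\{1/(k\delta),k^{-2/3}\})$ | $\Omega(k^{-2/3})$ | Theorem 3 |
| Schedule of [1] | $\Theta(\ell^2/k)$ | $\Theta(\log^2k/k)$ | Proposition 8 |
| Increasing, independent of $\delta$ | $O(\ell\log^{1+\alpha}\ell/k)$ | $O(\log k\,(\log\log k)^{1+\alpha}/k)$ | Corollary 7 |
| **Increasing, tuned to $\delta$** | $O(\ell/k)$ | $O(\log k/k)$ | **Theorem 4** |
| Any learner | $\Omega(\ell/k)$ | $\Omega(\log k/k)$ | Proposition 2 |

## 2 Setting: Two regularized schemes and their tails

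**Notation.** We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ for the Euclidean or spectral norm. For a random variable $Y$, let $\|Y\|_{L^p}=(\mathbb E|Y|^p)^{1/p}$. Unsubscripted $c,C$ are positive universal constants that may change between occurrences.

There are $M$ tasks $(X_m,y_m)$ with $X_m\in\mathbb R^{n_m\times d}$, $\|X_m\|\le R$, and losses $f_m(w)=\frac12\|X_mw-y_m\|^2$. The tasks are *jointly realizable*: some $w_\star$ satisfies $X_mw_\star=y_m$ for all $m$. The learner starts at $w_0$, with $\|w_0-w_\star\|\le D$, and receives tasks $\tau_1,\dots,\tau_k$. Unless stated otherwise, these are independent and uniform on $[M]$.

The *average loss* and the *seen-task loss* are
$$\mathcal L(w)=\frac1M\sum_{m=1}^Mf_m(w),\qquad \mathcal L_{1:k}(w)=\frac1k\sum_{t=1}^kf_{\tau_t}(w).$$

We study the two schemes of [1]. Both return $w_k$.

**Scheme 1 (explicit regularization).** Given $\lambda_t>0$, set
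$$w_t=\arg\min_w\Big\{f_{\tau_t}(w)+\tfrac{\lambda_t}2\|w-w_{t-1}\|^2\Big\}.$$
The limit $\lambda_t=0$ is the unregularized scheme, which projects onto the solutions of the current task.

**Scheme 2 (finite step budget).** Starting from $w_{t-1}$, take $N_t\in\mathbb N$ gradient steps of size $\gamma_t\in(0,1/R^2]$ on $f_{\tau_t}$ to obtain $w_t$.

**Regularization strength.** A *schedule* is a deterministic choice of these parameters, and may depend on $k$. Its *effective steps* are
$$\eta_t=R^2/\lambda_t\quad\text{(Scheme 1)},\qquad \eta_t=R^2\gamma_tN_t\quad\text{(Scheme 2)}.$$
Increasing regularization corresponds to decreasing $\eta_t$.

**Worst-case quantiles.** For a given schedule, let $Q(\delta)$ be the infimum of all $\varepsilon$ such that
$$\Pr\big(\mathcal L(w_k)>\varepsilon R^2D^2\big)\le\delta$$
for every task collection as above, in every dimension. Moment bounds control $Q$ through Markov's inequality, $\Pr(Y>e\|Y\|_{L^p})\le e^{-p}$.

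Rescaling parameters and losses leaves $\eta_t$ unchanged, so we take $R=D=1$ in Section 3 and in all proofs.

## 3 Both schemes reduce to inexact gradient steps

Levinstein et al. express each iteration as an exact gradient step on a quadratic surrogate. We use a variant of their viewpoint that compares the update directly with the task loss.

**Reduction 1.** *Let $f\ge0$ be convex and $1$-smooth with $f(w_\star)=0$. Suppose that one iteration of either scheme on $f$, with effective step $\eta<\infty$, maps $w$ to $w^+=w-\eta g$. Then:*

1. $\|w^+-w_\star\|\le\|w-w_\star\|$;
2. $\|g\|^2\le2f(w)\le\|w-w_\star\|^2$;
3. $\langle g,w-u\rangle\ge(1-\eta^2)f(w)-f(u)$ *for every $u$.*

The proof is in Appendix B. Since it does not use quadratic structure, the upper bounds of Sections 4.1–4.3 hold for all nonnegative convex $R^2$-smooth losses that vanish at $w_\star$. With $N_t=1$, they cover plain SGD.

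## 4 High-probability rates in random orderings

**A baseline lower bound.** The usual argument based on an unseen task sets the target. All lower bounds are proved in Appendix A.

**Proposition 2.** *Consider any learner that accesses the collection only through the $k$ sampled tasks. For every $\delta\le1/8$, some collection makes its loss at least $cR^2D^2\min\{1,\ln(1/\delta)/k\}$ with probability greater than $\delta$. Its worst-case $L^p$ loss is therefore at least $cR^2D^2\min\{1,p/k\}$ for every $p\ge1$.*

### 4.1 Heavy tails under fixed regularization strength

**Theorem 3 (Regularization must increase).** *Let $k\ge2$ and $\delta\le1/16$.*

1. *Under either scheme, every constant schedule has $Q(\delta)\ge c\min\{1/(k\delta),\,k^{-2/3}\}$, even if it is tuned to $k$ and $\delta$. The unregularized scheme has $Q(\delta)\ge c\min\{1/(k\delta),1\}$.*
2. *The exponent $2/3$ is sharp. For $p\ge1$, the constant step $\eta_t=\frac18(p^2k)^{-1/3}$ gives $\|\mathcal L(w_k)\|_{L^p}\le10R^2D^2(p/k)^{2/3}$.*
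3. *If schedules for Scheme 1 achieve $Q(\frac1{3k})=O(\log k/k)$ as $k\to\infty$, then $\min_t\lambda_t=O(R^2\log k)$ and $\lambda_k=\Omega(R^2\sqrt{k/\log k})$.*

A fixed strength must be weak enough to learn rare directions, and also strong enough to withstand a rare task at the end. An increasing schedule can meet these two demands at different times.

### 4.2 Optimal moments via increasing regularization

**Theorem 4 (Main result).** *Let $k\ge1$ and $p\ge1$. Use either of the following schedules:*

1. *for Scheme 1,* $\displaystyle\lambda_t=8pR^2\,\frac{k+1}{k-t+1}$;
2. *for Scheme 2, any budgets and step sizes with* $\displaystyle\gamma_tN_t=\frac1{8pR^2}\cdot\frac{k-t+1}{k+1}$.

*Then*
$$\big(\mathbb E\,\mathcal L(w_k)^p\big)^{1/p}\le\frac{20\,p\,R^2D^2}{k+1}.$$
*In particular, for $\delta\le1/e$ and $p=\ln(1/\delta)$, with probability at least $1-\delta$,*
$$\mathcal L(w_k)\le\frac{55\,R^2D^2\ln(1/\delta)}{k+1}.$$

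For $p=1$ this is the bound of [1], under a slightly different schedule. Since $\mathcal L(w_k)\le R^2D^2/2$ always holds, Proposition 2 shows that the result is optimal up to a universal constant for all $k$ and $p$.

**Proof technique: A shrinking Moreau envelope.** Intermediate iterates can have heavy-tailed losses, so we do not try to control their losses directly. We track a Moreau envelope of $\mathcal L$ whose parameter measures how much learning remains:
$$H_t=\frac14+2\sum_{s=t+1}^k\eta_s,\qquad t=0,\dots,k.$$
The envelope discounts errors that later tasks can still repair, and at $t=k$ it is comparable to the loss. Its fluctuations are small under the following condition.

Call a schedule *$(p,h)$-admissible* if its effective steps are finite, $0<h\le H_0$, and
$$\eta_t\le\frac1{8p}\sqrt{\frac{H_t}h}\qquad\text{for every }t\in[k]\text{ with }H_t<h.\tag{1}$$

**Lemma 5.** *For $p\ge1$, every $(p,h)$-admissible schedule satisfies $\|\mathcal L(w_k)\|_{L^p}\le\dfrac{5R^2D^2}{2h}$.*

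Appendix C proves the lemma and derives the upper bounds of Sections 4.1–4.3 from it.

### 4.3 One schedule for all confidence levels

Theorem 4 tunes the schedule to a confidence level. If several levels are wanted at once, they compete for a budget of $k$: guaranteeing loss $\varepsilon_j$ at level $e^{-j}$ costs $1/\varepsilon_j$.

**Theorem 6 (Attainable tails).** *Let $0<\varepsilon_1\le\varepsilon_2\le\cdots$ be a finite or infinite sequence. The following hold for each scheme.*

1. *If $\sum_j1/\varepsilon_j\le k$, then one schedule of nondecreasing strength satisfies, for every $j$,*
$$\|\mathcal L(w_k)\|_{L^j}\le25\,\varepsilon_jR^2D^2,\qquad Q(e^{-j})\le68\,\varepsilon_j.$$
2. *There are universal constants $c_0,C_0>0$ with the following property. If any schedule, monotone or not, satisfies $Q(e^{-j})\le\varepsilon_j\le c_0$ for every $j$, then $\sum_j1/\varepsilon_j\le C_0k$.*

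**Corollary 7.** *Let $\varphi:\mathbb N\to(0,\infty)$ be nondecreasing. There exist schedules, one for each $k$, with $Q(e^{-j})=O(\varphi(j)/k)$ uniformly in $j$ and $k$ if and only if $\sum_j1/\varphi(j)<\infty$.*

Thus $\varphi(j)=j\ln^{1+\alpha}(j+1)$ is attainable for every $\alpha>0$, by a schedule whose expected loss is still $O(1/k)$. The choice $\varphi(j)=j\ln(j+1)$ is not attainable. In particular, the dependence of the schedule on $\delta$ in Theorem 4 cannot be removed.

The next result shows that the gain over [1] requires a change of schedule as well as a sharper analysis.

**Proposition 8.** *The schedule of [1], $\eta_t=\frac3{13}\cdot\frac{k-t+2}{k+1}$, has $Q(e^{-p})=\Theta(\min\{1,p^2/k\})$ uniformly over $p\ge1$ and $k\ge2$.*

### 4.4 Extension to seen-task loss and orderings without replacement

The seen-task loss measures how well past tasks are retained. It is harder to control because the final model depends on every task on which it is evaluated.

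**Theorem 9.** *Let $p\ge1$, and run either scheme on jointly realizable regression tasks with a $(p,h)$-admissible schedule. Sample the tasks uniformly, either with replacement or, for $k\le M$, without replacement. Then*
$$\|\mathcal L(w_k)\|_{L^p}+\|\mathcal L_{1:k}(w_k)\|_{L^p}\le\frac{CR^2D^2}h.$$

Hence every upper bound of Sections 4.1–4.3 holds, with a larger constant, for both losses and both orderings. For example, one pass through a shuffled collection gives loss $O(R^2D^2\log(1/\delta)/M)$ with probability $1-\delta$.

**Proof idea.** Skip each task with probability $1/2$, and double the remaining updates. The updates are affine, so $w_k$ is exactly the mean of these thinned runs. A skipped task can then serve as a test task for the thinned run. The proof is in Appendix D.

## 5 Related work

**Expected loss.** Evron et al. [2] analyzed forgetting in this model under adversarial, cyclic and random orderings. The last-iterate rates in [1, 3–7] are all in expectation. Theorem 3 shows that Markov's inequality, applied to the bound of [6], already gives the true worst-case quantiles of the unregularized scheme up to constants.

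**High-probability bounds.** The closest result is the averaged-iterate bound of [8]. As in that work, we use the facts that iterates stay in a ball and that the noise variance is controlled by the loss. Last-iterate tail bounds are known under uniformly bounded or sub-Gaussian noise [9–11], with rates of order $k^{-1/2}$ in the absence of strong convexity. Anderson et al. [12] study concentration of the distance to the solution for Kaczmarz-type methods. Li, Chen and Wang [13] characterize the SGD rates that are attainable uniformly over time. Theorem 6 addresses the analogous question for confidence levels at a fixed horizon.

**Techniques.** Linear step decay and comparison with a moving reference point come from Zamani and Glineur [14] (see also [15]), and underlie the proof in [1]. Moreau envelopes serve as potentials in [16], and as a tool for concentration in [17]. Restricting the step size according to the moment order appears in linear stochastic approximation [18].

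Our two-task lower bound adapts the example used for seen-task loss in [1]. Our multiscale lower bound embeds the slowly rotating tasks of [2] in a random ordering. Theorem 9 combines leave-one-out comparisons, as in [1, 3, 6], with classical decoupling by random selectors [19, Section 6.1].

## 6 Discussion

**The role of regularization.** Whether regularization is essential depends on the guarantee sought. It does not improve the order of the worst-case expected loss. At confidence $1-1/k$, however, the unregularized, best fixed and best increasing schedules give losses $\Theta(1)$, $\widetilde\Theta(k^{-2/3})$ and $\Theta(\log k/k)$, respectively.

**Scope and future work.** Apart from Proposition 2, our lower bounds concern the last iterate under a predetermined schedule. A learner that stores and returns an average of its iterates avoids them [8]. We do not know whether choosing the strength from the observed data can circumvent Theorem 6(2). We also leave open whether Theorem 9 extends beyond quadratic losses.

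## Appendix A Proofs of the lower bounds

Every task below has one row $x^\top$ and label $x^\top w_\star$. The vector $x$ is either a unit vector or zero, in which case we call the task *null*. Any rational task probabilities can be realized by repeating tasks in the collection.

On such a task, both schemes update the error $z_t=w_t-w_\star$ by
$$z_t=(I-a_txx^\top)z_{t-1},\qquad a_t=\frac1{1+\lambda_t}\quad\text{or}\quad a_t=1-(1-\gamma_t)^{N_t}.$$
In both cases $a_t\in[0,1]$. We may prescribe any unit vector $z_0$ by choosing $w_\star$. We repeatedly use $1-q\ge e^{-2q}$ for $q\in[0,1/2]$.

### A.1 Proof of Proposition 2

Take $d=1$, $w_0=0$ and $w_\star=\pm1$. Let $q_0=\min\{1/2,\ln(1/(4\delta))/(2k)\}$, and choose a rational $q\in[q_0/2,q_0]$. The task $x=1$ has probability $q$, and the null task has probability $1-q$.

With probability $(1-q)^k\ge4\delta$, only null tasks appear. On this event the law of the output does not depend on $w_\star$. For one of the two signs, the output is then at distance at least $1$ from $w_\star$ with conditional probability at least $1/2$.

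The loss is therefore at least $q/2$ with probability at least $2\delta$. Since $\ln(1/(4\delta))\ge\frac13\ln(1/\delta)$, the first claim follows. Taking $\delta=e^{-3p}$ gives the second. ∎

### A.2 A hard collection for an arbitrary schedule

For $t\in[k]$, let $A_t=\sum_{s>t}a_s$.

**Lemma 10.** *There are universal constants $b\in(0,1)$, $h_0\in\mathbb N$ and $C_2$ with the following property. For every schedule and every integer $h\ge h_0$, some collection satisfies*
$$\Pr\Big(\mathcal L(w_k)\ge\frac1{32h}\Big)\ge\frac12e^{-C_2\Gamma(h)},\qquad \Gamma(h)=h^{-1/4}\sum_{t:\,A_t\ge bh}A_t^{-3/4}.$$

**Proof.** We construct an event on which the error rotates through a sequence of coordinates while keeping most of its length.

*Phases and stages.* Let $n$ be the least nonnegative integer with $A_1<2^{n+1}h$. Define
$$T_i=\{t:2^ih\le A_t<2^{i+1}h\}\quad(0\le i\le n),\qquad T_{-1}=\{t:bh\le A_t<h\}.$$
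Time runs through $T_n,\dots,T_0,T_{-1}$, and then through the final segment $\{t:A_t<bh\}$. The *mass* of a set of times is the sum of its $a_t$. Since $a_t\le1$, each $T_i$ with $0\le i<n$ has mass at least $2^ih-1$. The final segment has mass at most $bh+1$.

For $0\le i<n$, put
$$J_i=16(i+1)^2,\qquad\theta_i=\frac\pi{2J_i},\qquad q_i=\frac{4J_i}{2^ih}.$$
Take $h_0$ large enough that $J_i+1\le2^{i-1}h_0$ for all $i\ge0$. We can then split $T_i$ into $J_i$ consecutive *stages*, each of mass at least $2/q_i=2^{i-1}h/J_i$. Indeed, a greedy split overshoots by at most $1$ per stage, and leftover times can join the last stage.

*Tasks.* Work in $\mathbb R^{n+1}$ with basis $e_0,\dots,e_n$, and let $z_0=e_n$. For $0\le i<n$ and $0\le r\le J_i$, define the orthonormal pair
$$u_{i,r}=\cos(r\theta_i)e_{i+1}+\sin(r\theta_i)e_i,\qquad x_{i,r}=\sin(r\theta_i)e_{i+1}-\cos(r\theta_i)e_i.$$
*Group $i$* consists of the tasks $x_{i,1},\dots,x_{i,J_i}$, each with probability $q_i$. *Group $-1$* is the single task $e_0$, with probability $1/h$. The remaining probability goes to the null task.

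We have $J_iq_i\le C2^{-3i/4}/h$. Hence there is a universal $C_1\ge1$ such that, for each $i\ge0$, the groups of index at least $i-1$ have total probability at most $C_12^{-3i/4}/h$. In particular, all non-null tasks together have probability at most $C_1/h$. Set $b=1/(16C_1)$, and require $h_0\ge16C_1$.

*Forbidden draws.* We forbid the following tasks:

- during $T_n$, all groups of index at least $n-1$;
- during stage $r$ of $T_i$, for $0\le i<n$, all groups of index at least $i-1$, except for the task $x_{i,r}$;
- during $T_{-1}$, all non-null tasks.

At each such time $t$, the forbidden probability is at most $\min\{1/2,\,2C_1h^{-1/4}A_t^{-3/4}\}$. The event $\mathcal E$ that no forbidden task is drawn therefore has probability at least $e^{-4C_1\Gamma(h)}$. Conditionally on $\mathcal E$, the draws remain independent.

On $\mathcal E$, the error lies in $\operatorname{span}(e_i,\dots,e_n)$ throughout $T_i$, for $i\ge0$. Groups of index at most $i-2$ are orthogonal to this space and have no effect. Thus the error is constant during $T_n$, and it is also constant during $T_{-1}$.

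Stage $r$ of $T_i$ only multiplies the component along $x_{i,r}$ by a factor $\rho_{i,r}\in[0,1]$, and
$$\mathbb E[\rho_{i,r}\mid\mathcal E]\le\prod_{t\text{ in the stage}}(1-q_ia_t)\le e^{-2}.$$
Call the stage *successful* if $\rho_{i,r}\le1/2$. Given $\mathcal E$, the stages succeed independently, each with probability at least $1/2$.

Each $T_i$ with $0\le i<n$ contains at least $2^{i-1}h$ times, so it contributes at least $2^{i/4}/4$ to $\Gamma(h)$. Since $J_i\le C2^{i/4}$, there are at most $C\Gamma(h)$ stages. Consequently, for a universal $C_2$, with probability at least $e^{-C_2\Gamma(h)}$ the event $\mathcal E$ holds and every stage succeeds. Assume this from now on.

*The error survives the rotations.* Fix $0\le i<n$. Let $y_r$ and $v_r$ be the components of the error along $u_{i,r}$ and $x_{i,r}$ after stage $r$, where $r=0$ denotes the start of $T_i$. Then $v_0=0$, $|y_r|\le1$, and
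$$y_r=y_{r-1}\cos\theta_i-v_{r-1}\sin\theta_i,\qquad v_r=\rho_{i,r}\,(y_{r-1}\sin\theta_i+v_{r-1}\cos\theta_i).$$
Induction gives $|v_r|\le\theta_i$, and hence $y_r\ge y_{r-1}-\frac32\theta_i^2$. Since $u_{i,0}=e_{i+1}$ and $u_{i,J_i}=e_i$, the $e_0$-coordinate at the start of the final segment is at least
$$1-\frac32\sum_{i\ge0}J_i\theta_i^2=1-\frac{\pi^4}{256}>\frac12.$$

*The final segment.* Here the error moves by at most $\sum_ta_t\mathbf 1[\tau_t\text{ is non-null}]$. This sum is independent of the earlier draws, and its mean is at most $(bh+1)C_1/h\le1/8$. With probability at least $1/2$ it is at most $1/4$. In that case $\langle z_k,e_0\rangle\ge1/4$, and the task $e_0$ alone contributes at least $1/(32h)$ to $\mathcal L(w_k)$. ∎

### A.3 Proof of Theorem 3, parts 1 and 3

Apply Lemma 10 with $h=h_0+\lceil\sum_ta_t/b\rceil$. Then $\Gamma(h)=0$, so every schedule satisfies
$$Q(\delta)\ge\frac c{1+\sum_ta_t}\qquad(\delta<1/2).\tag{2}$$

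For a second bound, work in $\mathbb R^2$ with $z_0=e_2$. Let the task $x=(-\cos\theta,\sin\theta)$, with $\theta\in(0,\pi/4]$, have probability $q\le1/2$. Let the task $e_1$ have probability $1-q$. Both update matrices have nonnegative entries, so both coordinates of $z_t$ stay nonnegative. Also, $\mathcal L(w_k)\ge z_k[1]^2/4$.

*Part 1.* Suppose $a_t\equiv a$. If $a\le k^{-1/3}$, then (2) suffices. Otherwise let $W=\lceil1/(2a)\rceil\le k$, choose a rational $q\in[6\delta/W,8\delta/W]$, and set
$$\sin^2\theta=\min\Big\{\frac12,\frac1{4aqk}\Big\}.$$
For each of the last $W$ times $t$, let $\mathcal E_t$ be the event that $z_{t-1}[2]\ge1/2$, that $x$ is drawn at time $t$, and that only $e_1$ is drawn afterwards. These events are disjoint.

A draw of $x$ decreases the second coordinate by at most $a\sin^2\theta$, and a draw of $e_1$ leaves it unchanged. By Markov's inequality, $\Pr(z_{t-1}[2]\ge1/2)\ge1/2$. Since $qW\le1/2$,
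$$\Pr\Big(\bigcup_t\mathcal E_t\Big)\ge\frac{Wq}2(1-q)^{W-1}\ge\frac{Wq}4>\delta.$$
On $\mathcal E_t$ we have $(1-a)^{k-t}\ge1-a(W-1)\ge1/2$, so $z_k[1]\ge\frac14a\sin\theta\cos\theta$. Using $q\le16a\delta$, we obtain
$$Q(\delta)\ge\frac{a^2\sin^2\theta}{128}\ge c\min\Big\{a^2,\frac1{k\delta}\Big\}.$$
This proves the claim for $a>k^{-1/3}$. The unregularized scheme is the case $a=1$.

*Part 3.* Take $q=1/k$ and $\theta=\pi/4$. With probability $\frac1k(1-\frac1k)^{k-1}>\frac1{3k}$, the task $x$ appears at time $k$ and at no other time. Then $z_k[1]=a_k/2$, so $Q(\frac1{3k})\ge a_k^2/16$.

Together with (2), the assumed rate forces $a_k=O(\sqrt{\log k/k})$ and $\max_ta_t=\Omega(1/\log k)$. Substituting $a_t=1/(1+\lambda_t)$ finishes the proof. ∎

### A.4 Proof of Theorem 6, part 2

It suffices to treat finite sequences. Let $c_0=1/(64h_0)$. For an integer $h\ge h_0$, let $\nu(h)$ be the number of indices $j$ with $\varepsilon_j<1/(32h)$.

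If $\nu(h)\ge1$, then $Q(e^{-\nu(h)})<1/(32h)$. Lemma 10 gives $\frac12e^{-C_2\Gamma(h)}\le e^{-\nu(h)}$, that is, $\nu(h)\le\ln2+C_2\Gamma(h)$. Hence $\nu(h)\le4C_2\Gamma(h)$, which also holds when $\nu(h)=0$.

Index $j$ is counted by at least $\frac1{32\varepsilon_j}-h_0\ge\frac1{64\varepsilon_j}$ values of $h$. Therefore
$$\sum_j\frac1{64\varepsilon_j}\le\sum_{h\ge h_0}\nu(h)\le4C_2\sum_{t:\,A_t>0}A_t^{-3/4}\sum_{1\le h\le A_t/b}h^{-1/4}\le\frac{16C_2}{3b^{3/4}}\,k.\qquad∎$$

### A.5 The lower bound in Proposition 8

Here $\eta_t\le1$, so $\eta_t/2\le a_t\le\eta_t$ under both schemes. With $r=k-t$,
$$\sum_{s>t}\eta_s=\frac{3r(r+3)}{26(k+1)},$$
and hence $cr^2/k\le A_t\le Cr^2/k$. It follows that
$$\Gamma(h)\le Ch^{-1/4}k^{3/4}\sum_{r\ge c\sqrt{kh}}r^{-3/2}\le C\sqrt{k/h}.$$
Take $h=h_0+\lceil C'k/p^2\rceil$, with a universal $C'$ large enough that $C_2\Gamma(h)\le p/4$. Since $\frac12e^{-p/4}>e^{-p}$, Lemma 10 gives $Q(e^{-p})\ge1/(32h)\ge c\min\{1,p^2/k\}$. ∎

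## Appendix B Proof of the reduction

The proximal map of $f$ is nonexpansive, and so is the gradient map $y\mapsto y-\gamma\nabla f(y)$ for $\gamma\le1$. Both maps fix $w_\star$, which proves part 1.

Let $G=\|\nabla f(w)\|$. Smoothness and nonnegativity give $G^2\le2f(w)\le\|w-w_\star\|^2$. We claim that $g$ is an average of gradients $\nabla f(y)$ at points satisfying
$$\|\nabla f(y)\|\le G,\qquad\|y-w\|\le\eta G.$$

In Scheme 1, $g=\nabla f(w^+)$. Monotonicity of the gradient gives $\langle\nabla f(w)-g,\eta g\rangle\ge0$. Thus $\|g\|\le G$ and $\|w^+-w\|\le\eta G$.

In Scheme 2, $g$ is the average of the $N$ inner gradients. By nonexpansiveness, successive inner steps do not grow in length. Each inner gradient therefore has norm at most $G$, and each inner iterate is within $\gamma NG=\eta G$ of $w$.

This proves the claim, and with it part 2. For each such $y$, convexity and smoothness give
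$$\begin{aligned}\langle\nabla f(y),w-u\rangle&=\langle\nabla f(y),y-u\rangle+\langle\nabla f(y),w-y\rangle\\&\ge f(y)-f(u)+f(w)-f(y)-\tfrac12\|w-y\|^2\\&\ge(1-\eta^2)f(w)-f(u).\end{aligned}$$
Averaging proves part 3. ∎

## Appendix C Proofs of the upper bounds with replacement

We first record a summation bound. Suppose that $\eta_t\le1/8$ and $H_{t-1}\le\sigma H_t$ for all $t\in[k]$ with $H_t<h$. Factoring $2\eta_t=H_{t-1}-H_t$ gives, for these $t$,
$$\frac{\eta_t}{\sqrt{H_t}}\le\frac{1+\sqrt\sigma}2\big(\sqrt{H_{t-1}}-\sqrt{H_t}\big).$$
These times form a final interval of $[k]$, so the sum telescopes:
$$\sum_{t\in[k]:\,H_t<h}\frac{\eta_t}{\sqrt{H_t}}\le\frac{1+\sqrt\sigma}2\Big(\sqrt{h+\tfrac14}-\tfrac12\Big)\le\frac{1+\sqrt\sigma}2\sqrt h.\tag{3}$$

### C.1 Proof of Lemma 5

We prove a more general statement, which Appendix D also uses. Fix a filtration $(\mathcal F_t)$, and write $\mathbb E_t$ for expectation given $\mathcal F_t$.

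**Lemma 11.** *Let $p\ge1$, and let $(\eta_t)$ be $(p,h)$-admissible. Let $w_t=w_{t-1}-\eta_tg_t$ be adapted, with $\|w_t-w_\star\|\le1$ and $\|g_t\|\le1$ throughout. Let $F_0\ge F_1\ge\dots\ge F_k\ge0$ be adapted, convex, $1$-smooth functions that vanish at $w_\star$. Suppose there are $\mathcal F_{t-1}$-measurable $\kappa_t\in[1,K]$ such that, for all $t$ and $u$,*
$$\mathbb E_{t-1}\|g_t\|^2\le2\kappa_tF_{t-1}(w_{t-1}),$$
$$\mathbb E_{t-1}\langle g_t,w_{t-1}-u\rangle\ge\kappa_t\big[(1-\eta_t^2)F_{t-1}(w_{t-1})-F_{t-1}(u)\big].$$
*Then*
$$\|F_k(w_k)\|_{L^p}\le\frac{25\cdot3.2^K}{32h}.$$

By Reduction 1, Lemma 5 is the case $F_t=\mathcal L$ and $K=1$.

**Proof.** Since $F_k(w_k)\le1/2$, we may assume $h>5$. Define
$$\Phi_t=\min_u\Big\{F_t(u)+\frac{\|w_t-u\|^2}{2H_t}\Big\},\qquad S_t=\Phi_t+\frac1{8h}.$$
Let $t_0$ be the last index with $H_{t_0}\ge h$. Choosing $u=w_\star$ shows that $S_{t_0}\le5/(8h)$ surely.

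Fix $t>t_0$, and abbreviate $w=w_{t-1}$, $F=F_{t-1}$, $g=g_t$ and $\eta=\eta_t$. Condition (1) gives $p\eta\le1/8$ and $h\eta^2\le H_t/64$. Since $hH_t>5/4$, it also gives $\eta\le0.112H_t$. Hence
$$H_{t-1}+h\eta^2\le\tfrac54H_t.\tag{4}$$

*One step of the envelope.* Let $u$ attain the minimum in $\Phi_{t-1}$, so that $\nabla F(u)=(w-u)/H_{t-1}$. Set
$$Z=F(u)+\frac{\|w-u\|^2}{H_{t-1}}.$$
Convexity gives $Z\le F(w)$, and by definition $Z\le2\Phi_{t-1}\le2S_{t-1}$.

Use the same $u$ as a candidate in $\Phi_t$. Since $F_t\le F$ and $H_{t-1}-H_t=2\eta$, expanding the square yields
$$S_t\le S_{t-1}+\frac\eta{H_t}\Big(\frac{\|w-u\|^2}{H_{t-1}}+Y\Big),\qquad Y=-\langle g,w-u\rangle+\frac\eta2\|g\|^2.$$
Put $\mu=p\eta/(H_tS_{t-1})$. From $x\le e^{x-1}$ we obtain
$$\Big(\frac{S_t}{S_{t-1}}\Big)^p\le\exp\Big(\mu\frac{\|w-u\|^2}{H_{t-1}}+\mu Y\Big).\tag{5}$$

*Size of the fluctuation.* We have $\|g\|\le1$, $\|w-u\|\le\sqrt{2H_{t-1}\Phi_{t-1}}$, and $\eta/2=\sqrt{2h\eta^2}\sqrt{1/(8h)}$. Cauchy–Schwarz and (4) give
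$$Y^2\le\|g\|^2\Big(\|w-u\|+\frac\eta2\Big)^2\le2\|g\|^2(H_{t-1}+h\eta^2)S_{t-1}\le\frac52\|g\|^2H_tS_{t-1}.$$
Using (1) and $S_{t-1}\ge1/(8h)$, we deduce
$$\mu Y^2\le\frac52p\eta\|g\|^2,\qquad(\mu Y)^2\le\frac{5p^2\eta^2}{2H_tS_{t-1}}\le\frac5{16}.$$

*The drift absorbs the variance.* For $|x|\le0.6$ we have $e^x\le1+x+\frac58x^2$. Applying this to $\mu Y$ and using the two hypotheses gives
$$\ln\mathbb E_{t-1}e^{\mu Y}\le\mu\,\mathbb E_{t-1}\big[Y+\tfrac58\mu Y^2\big]\le\mu\kappa_t\big[F(u)-(1-\zeta)F(w)\big],$$
where
$$\zeta=\eta+\eta^2+\tfrac{25}8p\eta\le\tfrac{17}4p\eta<1.$$
Insert this in (5). Since $\kappa_t\ge1$, $F(w)\ge Z$ and $Z\le2S_{t-1}$,
$$\ln\mathbb E_{t-1}\Big[\Big(\frac{S_t}{S_{t-1}}\Big)^p\Big]\le\mu\kappa_t\big[Z-(1-\zeta)F(w)\big]\le\mu K\zeta Z\le\frac{17}2Kp^2\frac{\eta_t^2}{H_t}.$$

*Summation.* The right-hand side is deterministic. By (1), and by (3) with $\sigma=5/4$, its sum over $t>t_0$ is at most
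$$\frac{17}{16}\cdot\frac{1+\sqrt{5/4}}2\,Kp\le1.13\,Kp.$$
Since $e^{1.13}<3.2$, iterating gives $\|S_k\|_{L^p}\le3.2^K\cdot5/(8h)$.

Finally, smoothness and $\|\nabla F_k(u)\|^2\le2F_k(u)$ imply, for every $u$,
$$F_k(w_k)\le\Big(\sqrt{F_k(u)}+\frac{\|w_k-u\|}{\sqrt2}\Big)^2\le(1+H_k)\Big(F_k(u)+\frac{\|w_k-u\|^2}{2H_k}\Big).$$
Thus $F_k(w_k)\le\frac54S_k$, which proves the lemma. ∎

### C.2 Fixed strength: Proof of Theorem 3, part 2

Let $\eta=\frac18(p^2k)^{-1/3}$ and $h=2\eta k=\frac14(k/p)^{2/3}$. Then $h\le H_0$. Since $H_t\ge1/4$,
$$\frac1{8p}\sqrt{H_t/h}\ge\frac1{8p}(p/k)^{1/3}=\eta.$$
The schedule is $(p,h)$-admissible, and Lemma 5 gives the claim. ∎

### C.3 Increasing strength

**Proof of Theorem 4.** Let $\eta=1/(8p)$ and $s=k-t+1$, so that $\eta_t=\eta s/(k+1)$. For $0\le t\le k$,
$$H_t=\frac14+\frac{\eta s(s-1)}{k+1}\ge\frac{\eta s^2}{k+1}.$$
With $h=\eta(k+1)$, this gives $H_0\ge h$ and $\sqrt{H_t/h}\ge s/(k+1)$. The schedule is therefore $(p,h)$-admissible. Lemma 5 yields the bound $5/(2h)=20p/(k+1)$. The tail bound follows from Markov's inequality and $20e<55$. ∎

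**Proof of Theorem 6, part 1.** Put $h_j=1/(10\varepsilon_j)$ for $j\ge1$. Starting from $H_k=1/4$, define the schedule backwards by
$$\frac1{\eta_t}=8\max\Big\{1,\sum_{j:\,h_j>H_t}\sqrt{h_j/H_t}\Big\},\qquad H_{t-1}=H_t+2\eta_t.$$
The inner sum is finite because $\sum_jh_j\le k/10$. As $t$ grows, $H_t$ decreases, so the strength $1/\eta_t$ is nondecreasing. Also $\eta_t\le1/8$, which gives $H_{t-1}\le2H_t$.

If $H_t<h_j$, then the first $j$ terms of the sum are each at least $\sqrt{h_j/H_t}$. Thus (1) holds with $(p,h)=(j,h_j)$.

It remains to check that $H_0\ge h_1$. Whenever $H_t<h_1$, the sum exceeds $1$ and attains the maximum. By (3) with $\sigma=2$,
$$\#\{t\in[k]:H_t<h_1\}=8\sum_j\sqrt{h_j}\sum_{t\in[k]:\,H_t<h_j}\frac{\eta_t}{\sqrt{H_t}}\le4(1+\sqrt2)\sum_jh_j<k.$$
Hence some $t\in[k]$ has $H_t\ge h_1$, and so $H_0\ge h_1$.

The schedule is thus $(j,h_j)$-admissible for every $j$. Lemma 5 gives $\|\mathcal L(w_k)\|_{L^j}\le25\varepsilon_j$. The quantile bound follows because $25e<68$. ∎

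**Proof of Corollary 7.** If $\Sigma=\sum_j1/\varphi(j)$ is finite, apply Theorem 6(1) with $\varepsilon_j=\Sigma\varphi(j)/k$.

Conversely, suppose $Q(e^{-j})\le C_\varphi\varphi(j)/k$ for all $j$ and $k$. Given $n$, choose $k$ so large that $C_\varphi\varphi(n)/k\le c_0$. Theorem 6(2) gives $\sum_{j\le n}1/\varphi(j)\le C_0C_\varphi$. This bound does not depend on $n$. ∎

**The upper bound in Proposition 8.** We show that $\|\mathcal L(w_k)\|_{L^p}\le37p^2/(k+1)$. This is trivial for $k<23$. For $k\ge23$, $t\in[k]$ and $r=k-t$, we have $\frac{3(r+4)}{13(k+1)}\le\frac14$. Hence
$$H_t=\frac14+\frac{3r(r+3)}{13(k+1)}\ge\frac{3(r+2)^2}{13(k+1)}=\frac{13}3(k+1)\eta_t^2.$$
Thus (1) holds with $h=13(k+1)/(192p^2)$, and $H_0\ge3k/13\ge h$. Lemma 5 gives the moment bound. Markov's inequality and $\mathcal L(w_k)\le1/2$ finish the proof. ∎

## Appendix D Proof of Theorem 9

Both losses are at most $1/2$, so we may assume $h>5$. Let $t_0$ be the last index with $H_{t_0}\ge h$. By (1), $h\le H_{t_0}\le\frac14+\frac k{4p}$, and therefore
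$$p/k\le1/h.\tag{6}$$
Lemma 5 covers the average loss with replacement. We now treat the average loss without replacement, and then deduce the bound on the seen-task loss.

**Step 1: Leaving out one task.** The errors satisfy $z_t=(I-B_t)z_{t-1}$, where
$$I-B_t=(I+\eta_tX_{\tau_t}^\top X_{\tau_t})^{-1}\quad\text{or}\quad I-B_t=(I-\gamma_tX_{\tau_t}^\top X_{\tau_t})^{N_t}.$$
In both cases $0\preceq B_t\preceq I$.

Let $w^{(t)}$ be the output when iteration $t$ is skipped and all other iterations are unchanged. Later factors are contractions, and $B_t^2\preceq I-(I-B_t)^2$. Therefore
$$\sum_t\|w_k-w^{(t)}\|^2\le\sum_t\|B_tz_{t-1}\|^2\le\sum_t\big(\|z_{t-1}\|^2-\|z_t\|^2\big)\le1.\tag{7}$$

**Step 2: Decoupling.** Let $\xi_1,\dots,\xi_k$ be independent fair bits, independent of the ordering. Define the thinned run by
$$\tilde z_0=z_0,\qquad\tilde z_t=(I-2\xi_tB_t)\tilde z_{t-1},\qquad\tilde w_t=w_\star+\tilde z_t.$$
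Since $\|I-2B_t\|\le1$, we have $\|\tilde z_t\|\le1$. For a fixed ordering, independence of the bits gives
$$\mathbb E_\xi\tilde w_k=w_k,\qquad\mathbb E_\xi[\tilde w_k\mid\xi_t=0]=w^{(t)}.$$

Let $U_t=[M]\setminus\{\tau_s:s\le t,\ \xi_s=1\}$ be the set of tasks that the thinned run has not used by time $t$.

If $m=\tau_t$, then $m\in U_k$ exactly when $\xi_t=0$. Jensen's inequality gives
$$f_m(w_k)\le2f_m(w^{(t)})+\|w_k-w^{(t)}\|^2\le4\,\mathbb E_\xi\big[\mathbf 1[m\in U_k]f_m(\tilde w_k)\big]+\|w_k-w^{(t)}\|^2.$$
If $m$ is never drawn, then $m\in U_k$ always, and $f_m(w_k)\le\mathbb E_\xi f_m(\tilde w_k)$. Averaging over $m$ and using (7), we obtain
$$\mathcal L(w_k)\le8\,\mathbb E_\xi V+\frac1M,\qquad V=\frac1{2M}\sum_{m\in U_k}f_m(\tilde w_k).\tag{8}$$

**Step 3: Moments of the thinned run.** Let $\mathcal F_t$ be generated by $\xi_1,\dots,\xi_t$ and by those $\tau_s$, $s\le t$, for which $\xi_s=1$. The identities of skipped tasks are not revealed. Given $\mathcal F_{t-1}$, the task $\tau_t$ is therefore uniform on $U_{t-1}$ and independent of $\xi_t$.

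Freeze the thinned run once $|U_t|<M/4$, and define
$$F_t=\mathbf 1\big[|U_t|\ge M/4\big]\cdot\frac1{2M}\sum_{m\in U_t}f_m.$$
These functions are adapted, nonincreasing in $t$, convex and $1$-smooth, and they vanish at $w_\star$.

Before freezing, the update is $\tilde w_t=\tilde w_{t-1}-2\eta_t\,\xi_tg$, where $g$ is the direction of Reduction 1 at $\tilde w_{t-1}$. Moreover,
$$\mathbb E_{t-1}[\xi_tf_{\tau_t}]=\kappa_tF_{t-1},\qquad\kappa_t=M/|U_{t-1}|\in[1,4].$$
Reduction 1 and the inequality $1-\eta_t^2\ge1-(2\eta_t)^2$ now give the hypotheses of Lemma 11 on the directions $\xi_tg$, with steps $2\eta_t$ and $K=4$. After freezing, these hypotheses hold trivially with $\kappa_t=1$.

Doubling the steps only increases each $H_t$, so (1) shows that $(2\eta_t)$ is $(p,h/4)$-admissible. On the event $|U_k|\ge M/4$, the frozen and thinned runs coincide. Lemma 11 therefore gives
$$\big\|V\,\mathbf 1[|U_k|\ge M/4]\big\|_{L^p}\le C/h.$$

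The event $|U_k|<M/4$ requires $\sum_t\xi_t>3k/4$. By Hoeffding's inequality its probability is at most $e^{-k/8}$, and on it $V\le1/16$. It contributes at most $\frac1{16}e^{-k/(8p)}\le p/(2k)$ to $\|V\|_{L^p}$.

Combining these bounds with (8), Jensen's inequality, (6) and $M\ge k$, we conclude that
$$\|\mathcal L(w_k)\|_{L^p}\le8\|V\|_{L^p}+\frac1M\le\frac Ch.$$

**Step 4: Seen-task loss.** Under either sampling model, reshuffling $(\tau_1,\dots,\tau_k)$ by an independent uniform permutation preserves its law. Condition on the list before reshuffling, and regard it as a collection of $k$ tasks, with repetitions counted separately.

The reshuffled run is a full pass without replacement over this collection, whose average loss is $\mathcal L_{1:k}$. Steps 1–3 bound the conditional $p$-th moment of $\mathcal L_{1:k}(w_k)$ by $(C/h)^p$. Averaging over the list completes the proof. ∎
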